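\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,geometry,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\X{\mathbf{X}}
\def\x{\mathbf{x}}
\def\R{\mathbf{R}}
\def\1{\mathbf{1}}
\def\calL{\mathcal{L}}
\def\calH{\mathcal{H}}

\title{A Complexity Dichotomy for de Finetti's Reinsurance Problem with Smooth Distortion Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized de Finetti problem, an insurer with several dependent risks minimizes its expected cost of reinsurance under a bound on the risk of its aggregate retention. Contracts may depend on all claims and may be randomized. Two kinds of convexity can make this problem tractable: convexity in random variables and convexity in distributions. We show that, for smooth distortion risk measures, there is no third tractable case. Fix an efficiently computable, continuous distortion that is $C^3$ with positive derivative on $(0,1)$, and assume $\mathrm{FPT}\ne\mathrm{W}[1]$. For finitely supported claims, the problem has a fully polynomial additive approximation scheme if and only if the distortion is concave or convex. Any inflection makes it hard, already with three risks. This covers the usual weighting functions of prospect theory. Both the third risk and the constraint are needed: a scheme exists for two risks, and, when there is a single inflection, for the penalized version with any number of risks.
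\end{abstract}

\section{Introduction}

An insurer that reinsures several lines of business has to decide how much risk to shed, and from which lines. \citet{definetti} answered this question for independent risks, quota shares and a bound on the retained variance. \citet{acciaio} removed the independence assumption and the restriction to quota shares. In their formulation the claims $\X=(X_1,\dots,X_n)$ have an arbitrary dependence structure, and a contract is any random vector $\R$ with $0\le R_i\le X_i$. With safety loadings $\beta_i$ and a risk measure $\rho$, the insurer minimizes $\sum_i\beta_i\E R_i$ subject to
\[
\rho\Big(\sum_{i=1}^n(X_i-R_i)\Big)\le c.
\]

Two approaches to this problem have been proposed. \citet{acciaio} optimize over joint distributions, where contracts are combined by mixing. \citet{sw} optimize over random vectors, where contracts are combined by averaging. The latter authors relate the constrained problem to a penalized one when $\rho$ is convex, and solve it for the variance and for CVaR. They point out that the two linear structures lead to different notions of convexity. They also give a direct solution for VaR, which is convex in neither sense. This raises the question of how far beyond the two convexities the problem can be solved.

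Distortion risk measures are the natural class in which to ask. A concave distortion gives a risk measure that is convex in random variables, and a convex distortion gives one that is convex in distributions. The inverse-S-shaped distortions of \citet{tk} and \citet{prelec} are of neither kind. For a single risk this is not a serious obstacle: quantile and layer methods handle non-concave distortions; see \citet{assa}, \citet{bernard} and \citet{xu}. For general decision problems with inverse-S-shaped distortions, \citet{jin} give algorithms with convergent upper and lower bounds.

Our main result is that, among smooth distortions and under a standard complexity assumption, the two convexities account for all tractable cases. Every distortion with a regular inflection, as defined in Section 2, makes the problem with three risks NP-hard. It also rules out a fully polynomial approximation scheme unless $\mathrm{FPT}=\mathrm{W}[1]$. The distortion and the loadings are fixed in these statements, and only the claim distribution and the risk bound vary. We then locate the source of the difficulty. A scheme exists for two risks, and it exists for the penalized version if there is only one inflection. So for an inverse-S-shaped distortion the two versions studied by \citet{sw} differ in complexity.

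The closest hardness results that we know concern VaR portfolio selection \citep{benati} and concave knapsack problems \citep{more}. From the latter setting we borrow the familiar penalty $\sigma(1-\sigma)$, which forces a variable to be binary. A knapsack reduction alone would not exclude an approximation scheme. Our reduction starts from the clique problem, and it has to work with whatever curvature the given distortion has. The key step is to work very close to an inflection point, where the concavity can be made as weak as we wish.

\medskip
\noindent\textbf{Notations:} We write $\bar F_Z(t)=\P(Z>t)$. The probability space carries a uniform random variable independent of $\X$, so every joint law of $\X$ and a retention can be realized. The \emph{multicoloured clique problem} gives a graph with $k$ classes of $K$ vertices and asks for a clique with one vertex in each class. It is NP-complete, and it is W[1]-hard with parameter $k$ \citep{fellows}. Thus an algorithm with running time $2^{O(k)}K^{O(1)}$ would give $\mathrm{FPT}=\mathrm{W}[1]$. The Exponential Time Hypothesis (ETH) implies that 3-colourability of graphs with $v$ vertices cannot be decided in time $2^{o(v)}$ \citep{ipz}.

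\section{Optimal Reinsurance Problem - Two Convexities}

A \emph{distortion} is a non-decreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. For a bounded $Z\ge0$, let
\[
\rho_g(Z)=\int_0^\infty g(\bar F_Z(t))\,dt .
\]
This functional is convex in the distribution of $Z$ exactly when $g$ is convex; necessity follows from Bernoulli variables. It is convex in $Z$ exactly when $g$ is concave, and it then preserves the convex order \citep{www}.

Let $0=\beta_0<\beta_1<\dots<\beta_n$, and write $Z=\sum_i(X_i-R_i)$. The constrained and penalized problems are
\begin{equation}\label{C}
V(c):=\inf\Big\{\sum_i\beta_i\E R_i:\ 0\le R_i\le X_i,\ \rho_g(Z)\le c\Big\}\tag{Reins-C}
\end{equation}
and
\begin{equation}\label{P}
\inf\Big\{\sum_i\beta_i\E R_i+\lambda\rho_g(Z):\ 0\le R_i\le X_i\Big\},\tag{Reins-P}
\end{equation}
where $c,\lambda\ge0$. For a claim vector $\x$, define
\[
S_k=\sum_{i\ge k}x_i,\qquad \Pi(\x,z)=\sum_{k=1}^n(\beta_k-\beta_{k-1})(S_k-z)_+ .
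\]
The following lemma restates the cheapest-first rule used by \citet{sw}.

\begin{lemma}\label{reduce}
The values of both problems are unchanged if we minimize over random variables $Z\ge0$, with $\E\,\Pi(\X,Z)$ in place of $\sum_i\beta_i\E R_i$. We may also require $Z\le S_1$.
\end{lemma}

\begin{proof}
A contract with retention $Z$ satisfies $\sum_{i\ge k}R_i\ge(S_k-Z)_+$ for each $k$. Summation by parts gives $\sum_i\beta_iR_i\ge\Pi(\X,Z)$. Conversely, given $Z\ge0$, the contract $R_k=(S_k-Z)_+\wedge X_k$ has $\sum_i\beta_iR_i=\Pi(\X,Z)$ and retains $Z\wedge S_1\le Z$.
\end{proof}

We fix $g$ and assume throughout that it is \emph{computable}: for rational $p$, the value $g(p)$ can be found within $2^{-b}$ in time polynomial in $b$ and the length of $p$. An \emph{instance} lists the finitely many values of $\X$, their probabilities, the loadings, and $c$ or $\lambda$. These data are rational and have total bit length $L$. We choose units so that $S_1\le1$ and $\beta_n\le1$. An \emph{$\epsilon$-solution} of \eqref{C} is a number $\hat v$ with
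\[
V(c+\epsilon)-\epsilon\le\hat v\le V(c)+\epsilon .
\]
Thus our lower bounds apply even to algorithms that compute only the value and may violate the constraint slightly. An $\epsilon$-solution of \eqref{P} is a number within $\epsilon$ of its value. A \emph{fully polynomial scheme} computes $\epsilon$-solutions in time polynomial in $L$ and $1/\epsilon$.

We say that $g$ has a \emph{regular inflection} if there is an open interval $O\subset(0,1)$ on which $g$ is $C^3$, $g'>0$, and $g''$ takes both signs.

\begin{theorem}\label{main}
Let $g$ be a computable distortion.
\begin{enumerate}[label=\roman*.]
\item If $g$ is continuous, and concave or convex, then $\epsilon$-solutions of \eqref{C} can be computed in time polynomial in $L$ and $\log(1/\epsilon)$, for any number of risks.
\item If $g$ has a regular inflection, there are three loadings, depending only on $g$, for which $\epsilon$-solutions of \eqref{C} with $n=3$ cannot be computed
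\begin{enumerate}[label=(\alph*)]
\item in time polynomial in $L$ and $\log(1/\epsilon)$, unless $\mathrm{P}=\mathrm{NP}$;
\item in time polynomial in $L$ and $1/\epsilon$, unless $\mathrm{FPT}=\mathrm{W}[1]$;
\item in time $(L/\epsilon)^{o(\log(L/\epsilon))}$, unless ETH fails.
\end{enumerate}
\end{enumerate}
\end{theorem}

For smooth distortions the two cases are exhaustive, which gives the dichotomy.

\begin{Corollary}\label{dich}
Assume $\mathrm{FPT}\ne\mathrm{W}[1]$. Let $g$ be a computable, continuous distortion that is $C^3$ with $g'>0$ on $(0,1)$. Then \eqref{C} has a fully polynomial scheme if and only if $\rho_g$ is convex in random variables or convex in distributions.
\end{Corollary}

\begin{Example}
The Tversky--Kahneman and Prelec functions,
\[
\frac{p^\alpha}{(p^\alpha+(1-p)^\alpha)^{1/\alpha}}\quad(\tfrac12\le\alpha<1),\qquad
\exp\big(-(-\log p)^\alpha\big)\quad(0<\alpha<1),
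\]
with $\alpha$ rational, have positive derivatives that tend to infinity at both endpoints. They therefore fall under part ii. So do the Beta distribution functions with integer parameters at least $2$, which give smoothed versions of VaR. The simplest is $g(p)=3p^2-2p^3$. For this distortion, $\rho_g(Z)$ is the expected median of three independent years of retained losses.
\end{Example}

The next theorem shows that part ii needs both the third risk and the constraint.

\begin{theorem}\label{sharp}
Let $g$ be a computable distortion.
\begin{enumerate}[label=\roman*.]
\item For $n\le2$, problem \eqref{C} has a fully polynomial scheme.
\item Suppose that, for some $p_0$, $g$ is concave on one of $[0,p_0]$ and $[p_0,1]$ and convex on the other. Then \eqref{P} has a fully polynomial scheme for any number of risks.
\end{enumerate}
\end{theorem}

\section{A Concave or Convex Distortion as the Risk Measure}

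\begin{proof}[Proof of Theorem \ref{main}.i]
Suppose first that $g$ is concave. Replacing $Z$ by $\E(Z\mid\X)$ increases neither $\rho_g(Z)$ nor $\E\,\Pi(\X,Z)$. It suffices to choose one retention in $[0,1]$ for each value of $\X$, and both cost and risk are convex in these variables.

Now suppose that $g$ is convex. Let $0=t_0<t_1<\cdots$ list zero and all values of the tail sums. Round $Z\le S_1$ at random to the two adjacent points of this grid, preserving its conditional mean. The cost is unchanged, because $\Pi(\X,\cdot)$ is affine between grid points. On each grid interval, $\bar F_Z$ is replaced by its average, so the risk does not increase by Jensen's inequality. It suffices to choose the probabilities $\P(Z=t_l\mid\X=\x)$. In these variables the cost is linear and the risk is convex.

In both cases, for $v\in[0,1]$, the function $\max(\text{cost}-v,\ \text{risk}-c)$ is continuous, convex and bounded by one on a cube or a product of simplices. Its approximate values give a weak membership oracle for its epigraph. Its minimum can therefore be estimated within $\epsilon/4$ in time polynomial in $L$ and $\log(1/\epsilon)$; see Section 4.3 of \citet{gls}. Accept $v$ if the estimate is at most $\epsilon/4$. Every $v\ge V(c)$ is accepted, and every accepted $v$ satisfies $V(c+\epsilon/2)\le v+\epsilon/2$. Bisection on $v$ gives an $\epsilon$-solution.
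\end{proof}

\section{A Distortion with an Inflection as the Risk Measure}

The reduction passes through an auxiliary quadratic problem. An \emph{interval program of size $U$} consists of
\begin{itemize}
\item intervals $I_j=[t_j^0,t_j^1)$, $j=1,\dots,d$, with integer endpoints in $[1,U]$;
\item positive integer capacities $\mu_j$ with $\sum_j\mu_j\le U$;
\item integers $h_j$ and $B$ with $|h_j|\le U$ and $0\le B\le U$.
\end{itemize}
For $y$ in the box $\prod_j[0,\mu_j]$, let
\[
Q(y)=\sum_jh_jy_j-\int\Big(\sum_jy_j\1_{I_j}(t)\Big)^2dt,\qquad W(y)=\sum_j|I_j|\,y_j .
\]
The program is \emph{positive} if the box contains a line segment on which $Q\le0$ and on which $W$ takes both values $B-1$ and $B+1$. It is \emph{negative} if $Q(y)\ge4$ whenever $|W(y)-B|\le1$. Lemma \ref{clique} in the Appendix shows that it is hard to tell these cases apart. Here we show that a solution of \eqref{C} does so.

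\begin{Proposition}\label{embed}
Let $g$ be computable and have a regular inflection. There are three rational loadings and a constant $U_0$ with the following property. From an interval program of size $U\ge U_0$ one can compute, in time polynomial in $d$ and $\log U$, an instance of \eqref{C} with these loadings and a threshold. Every $U^{-45}$-solution of the instance is below the threshold if the program is positive, and above it if the program is negative.
\end{Proposition}

The portfolio will keep $\bar F_Z$ close to two levels. At one level $g$ is convex, and this enforces a balance condition for each $j$. At the other level $g$ is weakly concave, and this produces $Q$. The risk bound produces the condition on $W$.

\begin{proof}
All constants, including those in $O(\cdot)$, depend only on $g$, and $U$ is taken sufficiently large. We normalize the claims and loadings at the end.

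\medskip\noindent\textbf{Step 1: Two probability levels and three loadings.}
Choose rationals $p_1<p_2$ in $O$ at which $g''$ has opposite signs. Let $p^+$ be the one at which $g''>0$. If $p^+=p_1$, let $p^*$ maximize $g'$ on $[p_1,p_2]$. If $p^+=p_2$, let $p^*$ minimize it. In either case the extremum is attained at neither endpoint, and
\[
(p^*-p^+)\big(g'(p^*)-g'(p^+)\big)>0 .
\]
Put $\kappa_0=\min(g'(p^*),g'(p^+))>0$ and $\eta=|g'(p^*)-g'(p^+)|/10$.

For small $\eta'\in(0,\eta]$, the component of $\{|g'-g'(p^*)|<\eta'\}$ that contains $p^*$ has its closure in $(p_1,p_2)$. The function $g'$ both rises and falls on this component. Hence the component contains a compact interval $J$ with rational endpoints at which $g''$ has opposite signs.

For any $p^-\in J$, let $p_L>p_R$ be the two numbers $p^+,p^-$ in decreasing order, and put $\kappa_L=g'(p_L)$ and $\kappa_R=g'(p_R)$. Then $\kappa_R-\kappa_0\in[0,\eta]$ and $\kappa_L-\kappa_0\in[9\eta,10\eta]$. Fix rationals $\beta_1,\beta_2$ with $\beta_1-\kappa_0\in(3\eta,3.5\eta)$ and $\beta_2-\kappa_0\in(6.5\eta,7\eta)$. For every $p^-\in J$,
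\begin{equation}\label{slopes}
\kappa_R+2\eta\le\beta_1,\qquad
\beta_1+\eta\le\frac{\kappa_L+\kappa_R}{2}\le\beta_2-\eta,\qquad
\beta_2+2\eta\le\kappa_L .
\end{equation}
Fix a compact interval $O'\subset O$ whose interior contains $[p_1,p_2]$. Since $g$ is bounded, and Lipschitz near $O'$,
\[
C:=\sup\Big\{\frac{g(p)-g(p')}{p-p'}:\ p\in O',\ 0\le p'<p\Big\}
\]
is finite, and $C\ge\kappa_L$. Fix a rational $\beta_3\ge\max(1,C+2\eta)$.

Only the choice of $p^-$ depends on $U$. Put $\delta=U^{-16}$. We find rationals $p^-\in J$ and $\gamma$ with
\begin{equation}\label{gamma}
U^{-11}\le\gamma\le3U^{-11},\qquad \big|\gamma+\tfrac12g''(p^-)\big|\le\delta .
\end{equation}
Indeed, finite differences compute $g'$ and $g''$ on $O'$ to any accuracy $U^{-O(1)}$ in time polynomial in $\log U$. The Lipschitz function $g''/2+2U^{-11}$ has opposite signs at the ends of $J$. Bisect, evaluating this function within $U^{-11}/4$, and stop when the computed value is at most $U^{-11}/2$ in absolute value. This takes $O(\log U)$ steps and yields \eqref{gamma}. Finally, put
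\[
\Gamma=\tfrac12g''(p^+)>0,\qquad \kappa=g'(p^-)\ge\kappa_0,\qquad \zeta=\delta^2\gamma .
\]

\medskip\noindent\textbf{Step 2: The portfolio.}
Let $T=\Lambda U$, where the integer constant $\Lambda\ge2$ is chosen below. Associate the left half $[0,T)$ with $p_L$ and the right half $[T,2T)$ with $p_R$. Let $\calH^\pm$ be the half associated with $p^\pm$. For $s\in\{1,\dots,U\}$, \emph{site $s$} of the left half is the point $s$, and site $s$ of the right half is the point $2T-U-1+s$.

For each $j$ and each $e\in\{0,1\}$ there is a scenario $(j,e)$ of probability $\delta\mu_j$. It has two distinguished retentions,
\[
z^-_{je}=\text{site }t_j^e\text{ of }\calH^-,\qquad z_j^+=\text{site }j\text{ of }\calH^+ .
\]
Let $a<T<b$ be these two points in increasing order. The scenario has tail sums $S_3=a$ and $S_1=b$, and we choose $S_2\in[a,b]$ below. There are also three \emph{anchor} scenarios: $(0,0,2T)$ with probability $p_R$, $(0,0,T)$ with probability $p_L-p_R$, and $(0,0,0)$ with the remaining probability.

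Consider retentions $0\le Z\le S_1$. Call $Z$ \emph{anchored} if $Z=S_1$ on the anchors. In that case
\begin{equation}\label{window}
p^\pm\le\bar F_Z(t)\le p^\pm+2\delta U\qquad\text{for }t\in\calH^\pm .
\end{equation}
Call $Z$ \emph{standard} if it is anchored and takes only the values $z^-_{je}$ and $z_j^+$ on each scenario $(j,e)$.

Let $Z^0$ be the standard retention equal to $z^-_{j0}$ on $(j,0)$ and to $z_j^+$ on $(j,1)$. Its law does not depend on the values $S_2$. Compute a continuous piecewise linear function $\psi$ on $[0,2T]$, with rational data and $O(d)$ pieces, such that
\[
\psi(0)=0,\qquad \big|\psi'(t)-g'(\bar F_{Z^0}(t))\big|\le\delta^2 .
\]
Thus $\psi'=\kappa_L+O(\delta U)$ on the left half and $\psi'=\kappa_R+O(\delta U)$ on the right half.

For the scenario $(j,e)$, with claim vector $\x$, put $\varphi(z)=\Pi(\x,z)+\psi(z)$. We choose $S_2$ so that
\begin{equation}\label{tie}
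\varphi(z^-_{je})-\varphi(z_j^+)=e\,\delta\gamma h_j .
\end{equation}
To see that this is possible, note that $(\Pi(\x,a)-\Pi(\x,b))/(b-a)$ runs affinely through $[\beta_1,\beta_2]$ as $S_2$ runs through $[a,b]$. The proportion of $[a,b]$ in the left half tends to $1/2$ uniformly as $\Lambda\to\infty$. Fix $\Lambda$ so that, for large $U$, the average slope of $\psi$ on $[a,b]$ is within $\eta/2$ of $(\kappa_L+\kappa_R)/2$. By \eqref{slopes}, equation \eqref{tie} then has a rational solution $S_2\in[a,b]$.

Write $\calL(Z)=\E\,\Pi(\X,Z)+\rho_g(Z)$. Choose a rational risk bound $c$, and define $v$, by
\begin{equation}\label{bound}
|c-\rho_g(Z^0)-\delta\kappa B|\le\delta^2,\qquad v=\calL(Z^0)-c .
\end{equation}

\medskip\noindent\textbf{Step 3: Reduction to standard retentions.}
We claim that every retention $Z$ has a standard retention $\hat Z$ with
\begin{equation}\label{round}
\calL(Z)\ge\calL(\hat Z)+\frac\eta2\,\E|Z-\hat Z| .
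\end{equation}
First raise $Z$ to $S_1$ on the anchors, obtaining $Z_1$. The cost falls by $\beta_3\E(Z_1-Z)$. By \eqref{window} and the definition of $C$, the risk rises by at most
\[
C\int(\bar F_{Z_1}-\bar F_Z)\,dt=C\,\E(Z_1-Z).
\]
So $\calL$ falls by at least $2\eta\,\E(Z_1-Z)$.

Next, on each scenario $(j,e)$, put $\hat Z=a$ if $Z_1\le T$ and $\hat Z=b$ otherwise. The slope of $\Pi(\x,\cdot)$ is $-\beta_3$ on $[0,a]$ and lies in $[-\beta_2,-\beta_1]$ on $[a,b]$. By \eqref{slopes} and the choice of $\beta_3$,
\[
\varphi'\le-\eta\text{ on }(0,a),\qquad \varphi'\ge\eta\text{ on }(a,T),\qquad \varphi'\le-\eta\text{ on }(T,b).
\]
Hence $\varphi(Z_1)\ge\varphi(\hat Z)+\eta|Z_1-\hat Z|$. Both retentions satisfy \eqref{window}, so
\[
\rho_g(Z_1)-\rho_g(\hat Z)=\E\psi(Z_1)-\E\psi(\hat Z)+O(\delta U)\int|\bar F_{Z_1}-\bar F_{\hat Z}|\,dt .
\]
The last integral is at most $\E|Z_1-\hat Z|$. This proves \eqref{round}.

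\medskip\noindent\textbf{Step 4: Expansion for standard retentions.}
For a standard $\hat Z$, define $y_j$ and $q_j$ by
\[
\P\big((j,1),\ \hat Z=z^-_{j1}\big)=\delta y_j,\qquad
\P\big((j,0),\ \hat Z=z^-_{j0}\big)=\delta(\mu_j-y_j+q_j).
\]
Then $y$ lies in the box, and every $y$ in the box occurs with $q=0$. Let $D=(\bar F_{\hat Z}-\bar F_{Z^0})/\delta$. We have $|D|\le2U$ and
\begin{equation}\label{D}
D(t)=\sum_jy_j\1(z^-_{j0}\le t<z^-_{j1})+\sum_jq_j\big(\1(t<z^-_{j0})-\1(t<z_j^+)\big).
\end{equation}
The first sum vanishes on $\calH^+$ and is a translate of $\sum_jy_j\1_{I_j}$. At $z_j^+$, the function $D$ jumps by $q_j$, and it is constant on each of the two adjacent unit intervals. Therefore
\begin{equation}\label{q}
q_j^2\le2\int_{\calH^+}D^2\,dt .
\end{equation}

Apply Taylor's formula to $g$ at $\bar F_{Z^0}(t)$ and integrate over $[0,2T)$. By \eqref{gamma} and \eqref{window},
\begin{equation}\label{taylor}
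\rho_g(\hat Z)-\rho_g(Z^0)=\delta\int\psi'D+\delta^2\Gamma\int_{\calH^+}D^2-\zeta\int_{\calH^-}D^2+O(\delta^3U^4).
\end{equation}
The first term equals $\E\psi(\hat Z)-\E\psi(Z^0)$, and $\delta^3U^4\le\zeta/U$. Adding the costs and using \eqref{tie}, we obtain
\begin{equation}\label{lag}
\calL(\hat Z)-\calL(Z^0)=\delta^2\Gamma\int_{\calH^+}D^2+\zeta\Big(\sum_jh_jy_j-\int_{\calH^-}D^2+O(1/U)\Big).
\end{equation}
Equations \eqref{bound}, \eqref{D} and \eqref{taylor} also give
\begin{equation}\label{risk}
\rho_g(\hat Z)-c=\delta\Big(\kappa\big(W(y)-B\big)+O(U\|q\|_1)+O(\delta U^3)\Big).
\end{equation}

\medskip\noindent\textbf{Step 5: Positive programs.}
Take $q=0$ and let $y$ run along the given segment. The risk is continuous in $y$, and by \eqref{risk} it takes values on both sides of $c$. At some point it equals $c$. At that point, \eqref{lag} shows that the cost is $v+\zeta(Q(y)+O(1/U))$. Hence
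\begin{equation}\label{yes}
V(c)\le v+\zeta .
\end{equation}

\medskip\noindent\textbf{Step 6: Negative programs.}
We claim that
\begin{equation}\label{no}
V(c+\zeta)\ge v+2\zeta .
\end{equation}
Otherwise some $Z$ has risk at most $c+\zeta$ and cost at most $v+2\zeta$. Then $\calL(Z)\le\calL(Z^0)+3\zeta$. Let $\hat Z$ be as in Step 3. The bracket in \eqref{lag} is $O(U^3)$. By \eqref{round} and \eqref{lag}, each of
\begin{equation}\label{small}
|\calL(Z)-\calL(Z^0)|,\quad \calL(Z)-\calL(\hat Z),\quad \E|Z-\hat Z|,\quad \delta^2\int_{\calH^+}D^2
\end{equation}
is $O(\zeta U^3)=O(\delta^2U^{-8})$. By \eqref{q}, $q_j=O(U^{-4})$, and so $\|q\|_1=O(U^{-3})$.

The second sum in \eqref{D} is thus $O(U^{-3})$. Dropping it changes $\int_{\calH^-}D^2$ by $O(1/U)$. Since $\calL(\hat Z)\le\calL(Z^0)+3\zeta$, equation \eqref{lag} gives
\[
Q(y)\le3+O(1/U)<4 .
\]

We also have
\[
c+\zeta\ge\rho_g(Z)\ge\calL(Z)-v-2\zeta\ge c-O(\zeta U^3).
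\]
The costs of $Z$ and $\hat Z$ differ by at most $\beta_3\E|Z-\hat Z|$, so by \eqref{small} their risks differ by $O(\zeta U^3)$. Thus $\rho_g(\hat Z)-c=O(\delta^2)$, and \eqref{risk} gives $W(y)-B=O(U^{-2})$. This contradicts negativity and proves \eqref{no}.

\medskip
By \eqref{yes} and \eqref{no}, a $\zeta/4$-solution is at most $v+1.25\zeta$ for a positive program and at least $v+1.75\zeta$ for a negative one. Any rational within $\zeta/10$ of $v+1.5\zeta$ is a valid threshold. Finally, divide the claims and $c$ by $2T$, the loadings by $\beta_3$, and the threshold by $2T\beta_3$. Accuracy $\zeta/(8T\beta_3)$ then suffices, and this is at least $U^{-45}$ for large $U$.
\end{proof}

\begin{Remark}
The convex level controls the imbalances $q_j$ only through a quadratic penalty, whereas they affect the risk to first order. If $\gamma$ and $\Gamma$ were comparable, the insurer could use the $q_j$ to meet the risk bound cheaply, and the argument would lose the condition on $W$. This is why $p^-$ is taken close to a zero of $g''$.
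\end{Remark}

\begin{proof}[Proof of Theorem \ref{main}.ii]
By Lemma \ref{clique} and Proposition \ref{embed}, a multicoloured clique instance is decided by $\epsilon$-solutions of at most $kK$ instances of \eqref{C}. Each has $L=(kK)^{O(1)}$ and $1/\epsilon=2^{O(k)}K^{O(1)}$. An algorithm as in (a) would decide the clique problem in polynomial time. One as in (b) would decide it in time $2^{O(k)}K^{O(1)}$.

For (c), split the $v$ vertices of a graph into $k=\lceil\sqrt v\rceil$ groups, padded with isolated vertices to size $k$. Let class $i$ consist of the $K=3^k$ assignments of three colours to group $i$. Join two assignments from different classes if together they properly colour their two groups. Multicoloured cliques are exactly the proper 3-colourings. Now $L/\epsilon=2^{O(k)}$, so an algorithm as in (c) would decide 3-colourability in time $2^{o(k^2)}=2^{o(v)}$.
\end{proof}

\section{Two Risks and the Penalized Version}

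Both parts of Theorem \ref{sharp} use the same discretization. Suppose that $\X$ takes $m$ values, and let $N$ be a positive integer. Round all tail sums and probabilities down to multiples of $1/N$, and assign the missing probability to the zero claim. The result $\X'$ consists of $N$ equally likely scenarios, with repetitions. In the \emph{discrete problem} we assign one retention in $\{0,1/N,\dots,1\}$ to each of them.

\begin{lemma}\label{disc}
For both versions, the discrete value is within $(m+3)/N$ of the original value.
\end{lemma}

\begin{proof}
The natural coupling satisfies $\E\sup_z|\Pi(\X,z)-\Pi(\X',z)|\le(m+1)/N$. By Lemma \ref{reduce}, replacing $\X$ by $\X'$ changes the value by at most this amount.

Write a retention $Z\in[0,1]$ as $f(\xi)$, with $f$ non-decreasing and $\xi$ uniform. Put $Z'=\lfloor Nf(\lfloor N\xi\rfloor/N)\rfloor/N$. Then $Z'\le Z$ and $\E(Z-Z')\le2/N$. So the risk does not increase, and the cost increases by at most $2/N$. Both $\X'$ and $Z'$ consist of $N$ equally likely atoms. By Birkhoff's theorem, some cheapest coupling of their laws is an assignment.
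\end{proof}

\begin{Remark}
By Lemma \ref{disc}, parts (b) and (c) of Theorem \ref{main}.ii remain true for non-randomized contracts on equally likely scenarios. This is the form in which the problem arises from a simulation.
\end{Remark}

Below we take $N=\lceil2(m+3)/\epsilon\rceil$ and measure retentions and tail sums in units of $1/N$. We replace the values $g(l/N)$ by rational approximations. Polynomially many bits suffice to make the resulting error in the risk, or in the penalty, at most $\epsilon/2$.

\begin{proof}[Proof of Theorem \ref{sharp}.i]
A single risk is the case $X_2=0$. Let scenario $j$ have $S_2=a_j$ and $S_1=b_j$, numbered so that $b_1\le\dots\le b_N$. Its cost at retention $z$ is proportional to
\[
\beta_1(b_j-z)+\min_{s\in[a_j,b_j]\cap\mathbb Z}\big\{\beta_1(z-s)_++(\beta_2-\beta_1)(s-z)_+\big\}.
\]
The expression in braces is convex in $s-z$, so it is best to pair the chosen points $s$ with the retentions in increasing order. We therefore choose a coordinatewise non-decreasing sequence $(s_i,z_i)_{i=1}^N$ such that the $s_i$ can be matched to intervals $[a_j,b_j]$ containing them. The risk is a linear function of the ordered $z_i$. The cost is determined by the three integers
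\[
\sum_iz_i,\qquad\sum_i(z_i-s_i)_+,\qquad\sum_i(s_i-z_i)_+ ,
\]
each at most $N^2$. We compute the least risk for each triple, using the interval decomposition that \citet{baptiste} applied to scheduling.

A subproblem specifies a set $A=\{j\le k:s<a_j\le s'\}$, a block of $|A|$ consecutive positions, bounds $(s,z)\le(s',z')$ for the pairs in the block, and their triple of totals. There are polynomially many subproblems. The full problem has $k=N$ and bounds $(-1,0)$ and $(N,N)$.

If $k\notin A$, decrease $k$. Otherwise, for a given sequence, take a matching in which $k$ has the latest possible position, with pair $(s'',z'')$. Every $j$ matched earlier has $a_j\le s''$. Every $j$ matched later has $a_j>s''$, since otherwise $b_j\le b_k$ would allow us to exchange $j$ and $k$. The remaining scenarios thus split into the subproblems
\[
\{j\le k-1:s<a_j\le s''\}\quad\text{and}\quad\{j\le k-1:s''<a_j\le s'\}.
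\]
Conversely, solutions of these two subproblems can be joined through any pair $(s'',z'')$ within the bounds that has $s''\in[a_k,b_k]$. Minimizing over this pair and over the division of the totals gives a polynomial recursion. We return the least cost whose computed risk is at most $c+\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}.ii]
Let $P_t=\#\{j:z_j\ge t\}$ and $G(P)=\lambda g(P/N)$. Up to the factor $1/N$, the objective is
\[
\sum_j\Pi_j(z_j)+\sum_{t=1}^NG(P_t),
\]
where $\Pi_j$ is the cost in scenario $j$. The function $G$ is concave on an initial or final segment $A$ of $\{0,\dots,N\}$ and convex on its complement. Taking envelopes preserves these properties after approximation, without increasing the error.

Since $P_t$ is monotone, $\{t:P_t\in A\}$ is an initial or final segment. Enumerate this segment and, if it is non-empty, the value of $P_t$ at its inner end. Discard infeasible choices. Let $I$ be the rest of the segment. On $I$, the condition $P_t\in A$ now follows from monotonicity. For $t\notin I$, let $G_t$ be the restriction of $G$ to the permitted values, interpolated linearly. Each $G_t$ is convex.

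On $A$, write $G(P)=\min_{\theta\in\Theta}(\theta P+G^\circ(\theta))$, where $\Theta$ is a set of at most $N$ slopes. It remains to minimize $F(\theta)+\sum_{t\in I}G^\circ(\theta_t)$ over $\Theta^I$, where
\[
F(\theta)=\min_{z}\Big\{\sum_j\Pi_j(z_j)+\sum_{t\notin I}G_t(P_t)+\sum_{t\in I}\theta_tP_t\Big\}.
\]
This is a minimum-cost flow problem with convex costs: scenario $j$ sends one unit to node $z_j$, and the unit then travels down to node $0$. The problem has integral optimal solutions and is solvable in polynomial time. By linear programming duality, $F(\theta)$ is the maximum of
\[
\Phi(\Psi)=\sum_j\min_{0\le z\le N}\big(\Pi_j(z)+\Psi_z-\Psi_0\big)-\sum_{t\notin I}G_t^*(\Psi_t-\Psi_{t-1})
\]
over $\Psi\in\mathbb R^{N+1}$ with $\Psi_t-\Psi_{t-1}=\theta_t$ for $t\in I$. Here $G_t^*$ is the convex conjugate.

A minimum of coordinates and a concave function of a difference are both supermodular; see, for example, \citet{leger}. So $\Phi$ is supermodular, and it is invariant under adding a constant to $\Psi$. Both properties survive maximization over the coordinates that do not appear in the constraints \citep{topkis}.

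Let $s<t$ lie in $I$. Up to a constant, increasing $\theta_s$ lowers the remaining coordinates with index below $s$, and increasing $\theta_t$ raises those with index at least $t$. These two sets are disjoint. Hence $F$ has decreasing differences in $(\theta_s,\theta_t)$, and so it is submodular. This passage to increments is the one that relates L-convexity to multimodularity \citep{murota}. Adding the separable term preserves submodularity, and a submodular function on a product of finite chains can be minimized in polynomial time \citep{schrijver}.
\end{proof}

\section{Conclusion}

For the smooth distortions of Corollary \ref{dich}, and assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, the generalized de Finetti problem has a fully polynomial scheme exactly when it is convex in random variables or in distributions. Outside these cases, there can be no general solution formula whose cost can be evaluated efficiently, of the kind available for the variance, CVaR and VaR. For a single regular inflection, Theorems \ref{main} and \ref{sharp} also separate the two versions of the problem. An efficient method for the penalized version exists, but under the same assumption no search over the multiplier can turn it into one for the constrained version.

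These are worst-case statements, and the hard portfolios have a carefully chosen dependence structure. We have not settled the case of independent risks, or classified non-smooth distortions that have no regular inflection. We also do not know whether the quasi-polynomial lower bound in Theorem \ref{main}.ii(c) is attained.

\section{Appendix}

\begin{lemma}\label{clique}
From a multicoloured clique instance one can compute, in polynomial time, at most $kK$ interval programs, each with $d=(kK)^{O(1)}$ intervals and of size $U=2^{O(k)}K^{O(1)}$. If the graph has a multicoloured clique, at least one program is positive. Otherwise all are negative.
\end{lemma}

\begin{proof}
\textbf{Rewriting the clique condition.} Number the vertices of each class from $1$ to $K$. Let $E_{ij}(s,s')\in\{0,1\}$ record whether vertex $s$ of class $i$ is adjacent to vertex $s'$ of class $j$. We build one program for each $\tau\in\{k,\dots,kK\}$. For $\mathbf s\in\{1,\dots,K\}^k$, put
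\[
H(\mathbf s)=\sum_{i<j}\big(1-E_{ij}(s_i,s_j)\big)+\Big(\sum_is_i-\tau\Big)^2 .
\]
This is a non-negative integer. It vanishes exactly on the cliques with index sum $\tau$.

The part of $H$ that involves both $s_i$ and $s_j$ is $2s_is_j-E_{ij}(s_i,s_j)$. Its mixed second differences $d_{ab}$, $2\le a,b\le K$, lie in $\{0,\dots,4\}$. Up to functions of one variable, this part equals $\sum_{a,b}d_{ab}\1(s_i\ge a)\1(s_j\ge b)$, and hence also $-\sum_{a,b}d_{ab}\1(s_i\ge a)\1(s_j<b)$. Therefore
\begin{equation}\label{tests}
H(\mathbf s)=\sum_iu_i(s_i)-\sum_{\pi=(i,j,a,b)}\1(s_i\ge a,\ s_j<b).
\end{equation}
The last sum runs over a multiset of $r\le2k^2K^2$ \emph{tests}, each with $i<j$. The $u_i$ are integer valued, with $|u_i|\le A$ for a positive integer $A=(kK)^{O(1)}$.

\medskip\noindent\textbf{Weights.} Let $w_i=k2^k+2^{i-1}$ and $w=\sum_iw_i=k^22^k+2^k-1$. For non-negative integers $n_i$,
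\begin{equation}\label{onehot}
\sum_in_iw_i=w\quad\Longrightarrow\quad n_1=\dots=n_k=1 .
\end{equation}
Indeed, comparing sizes gives $\sum_in_i=k$, and so $\sum_in_i2^{i-1}=2^k-1$. If some $n_i\ge2$, repeatedly merging equal powers would give a binary expansion of $2^k-1$ with fewer than $k$ ones.

\medskip\noindent\textbf{The program.} Put $\ell=Kw$, $M=64\ell(A+r)^2$ and $B=M(w+1/8)$. There are three kinds of interval.
\begin{itemize}
\item Vertex $s$ of class $i$ has an interval of length $w_i$, with capacity $M$ and coefficient $h=Mw_i+2u_i(s)$. These intervals are placed end to end from the point $1$, in lexicographic order of $(i,s)$. Their total length is $\ell$. We write their variables as $M\sigma_{is}$, with $\sigma_{is}\in[0,1]$.
\item The test $\pi=(i,j,a,b)$ has the interval $I_\pi$ from the left end of $(i,a)$ to the left end of $(j,b)$. Its capacity is $1$, its coefficient is $2M(w_i+\dots+w_j-1)$, and its variable is $y_\pi$.
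\item A slack interval of length $M/4$ lies immediately to the right of all vertex intervals. Its capacity is $1$, its coefficient is $0$, and its variable is $y_0$.
\end{itemize}
The size and the number of intervals are as stated.

For $\pi=(i,j,a,b)$, let
\[
\Delta_\pi(\sigma)=w_i+\dots+w_j-1-\sum_{(l,s)\subset I_\pi}w_l\sigma_{ls},
\]
where the sum is over the vertex intervals contained in $I_\pi$. Put
\[
Y(\sigma,y)=\sum_{i,s}u_i(s)\sigma_{is}+\sum_\pi y_\pi\Delta_\pi(\sigma).
\]
Expanding the square gives
\begin{align}
Q/M&=M\sum_{i,s}w_i\sigma_{is}(1-\sigma_{is})+2Y(\sigma,y)-e_1,\label{Qexp}\\
W/M&=\sum_{i,s}w_i\sigma_{is}+y_0/4+e_2,\label{Wexp}
\end{align}
where
\[
e_1=\frac1M\int\Big(\sum_\pi y_\pi\1_{I_\pi}\Big)^2+\frac{y_0^2}4\in\big[0,\tfrac12\big],\qquad
e_2=\frac1M\sum_\pi|I_\pi|y_\pi\in\big[0,\tfrac1{64}\big].
\]

Suppose that $\sigma$ is the indicator of a selection $\mathbf s$, with one vertex in each class. Then $\Delta_\pi=-1$ if $s_i\ge a$ and $s_j<b$, and $\Delta_\pi\ge0$ otherwise. By \eqref{tests},
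\begin{equation}\label{minY}
\min_{y_\pi\in[0,1]}Y(\sigma,y)=H(\mathbf s).
\end{equation}

\medskip\noindent\textbf{If $H$ has a zero, the program is positive.} Take its indicator $\sigma$ and minimizing values $y_\pi$, and let $y_0$ run from $0$ to $1$. By \eqref{Qexp}, $Q\le0$ on this segment. By \eqref{Wexp}, $W/M-w$ runs from at most $1/64$ to at least $1/4$. So $W$ takes both values $B\pm1$.

\medskip\noindent\textbf{If $H\ge1$ everywhere, the program is negative.} Suppose that $|W-B|\le1$ and $Q<4$. By \eqref{Wexp},
\[
\Big|\sum_{i,s}w_i\sigma_{is}-w\Big|\le\tfrac14 .
\]
Round each $\sigma_{is}$ to a nearest integer $\bar\sigma_{is}$, and put $\omega=\sum_{i,s}w_i|\sigma_{is}-\bar\sigma_{is}|$. The first term of \eqref{Qexp} is at least $M\omega/2$, and $Y\ge-(A+r)\ell$. Hence $M\omega/2\le1+2(A+r)\ell$, which gives $\omega<1/2$.

The integer $\sum_{i,s}w_i\bar\sigma_{is}$ is therefore within $3/4$ of $w$, and so equals $w$. By \eqref{onehot}, $\bar\sigma$ is the indicator of a selection $\mathbf s$. Moreover,
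\[
2|Y(\sigma,y)-Y(\bar\sigma,y)|\le2(A+r)\omega\le M\omega/2 .
\]
Now \eqref{Qexp} and \eqref{minY} give $Q/M\ge2H(\mathbf s)-1/2\ge3/2$. This contradicts $Q<4$.
\end{proof}

\end{document}
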